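# The Price of Feedback in Online Censoring for High-Dimensional Gaussian Regressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online censoring shortens a data stream by discarding observations that the current estimate predicts well. This paper determines how many observations must be kept, and how that number depends on the feedback sent from the estimator to the censor. The setting has $D$ standard Gaussian regressors of dimension $p$, Gaussian noise of fixed variance $\sigma^2>0$, and coefficients in a ball of fixed radius $r$, with $p\to\infty$, $D/p\to\infty$, and $\ln D=o(p)$. Censoring regions are arbitrary, but discarded responses are not remembered. For one-pass schemes with a fixed number $k$ of rounds, each ended by a feedback message, the least number of retained data that gives a fixed mean-square error $\varepsilon<r^2$ is asymptotic to

$$\frac{p}{2\ln(D/p)}\left[\sigma^2\Big(\frac1\varepsilon-\frac1{r^2}\Big)+k\Big((r^2/\varepsilon)^{1/k}-1\Big)\right].$$

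A first-order algorithm attains this limit. With unlimited feedback and unlimited passes, the second term becomes $\ln(r^2/\varepsilon)$. Without any feedback, $\Theta(p)$ data must be retained.

## I. Introduction

When data arrive faster than they can be stored or transmitted, it is natural to keep only those that disagree with the current fit. Berberidis, Kekatos, and Giannakis [1] developed this idea for linear regression. Their non-adaptive censoring (NAC) compares each response with the prediction of a fixed pilot estimate. Their adaptive censoring (AC) uses the latest estimate, which must be fed back to the censor. They bound the mean-square error (MSE) of AC versions of the least-mean-squares (LMS) and recursive least-squares (RLS) algorithms. This leaves open how far any censoring scheme can reduce the data, and how much of that reduction requires feedback.

Much of the related work evaluates a given selection rule or estimator. Efficiency bounds for prescribed rules appear in [2], [3]. High-dimensional analyses cover surrogate-based selection of a constant fraction of the data [4], and selection schedules for stochastic gradient descent [5]. Logarithmic gains from extreme data are known for greedy Kaczmarz iterations [6] and self-directed classification [7]. Converse results are mostly available under communication constraints. They include the quadratic Gaussian CEO problem [8], Fisher information bounds for interactive protocols [9], [10], and comparisons of adaptive with non-adaptive protocols [11], [12]. These do not apply directly to censoring, where a retained datum is delivered with unlimited precision.

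This paper answers both questions for white Gaussian regressors in high dimension, with a stream that is superlinear but subexponential in $p$. The minimal number of retained data is found, with its leading constant, for every fixed number of feedback rounds. It is $o(p)$, so far fewer equations than unknowns are kept. Every additional round strictly lowers the constant, and its limit is twice the CEO rate-distortion function of [8].

The main step is the lower bound for finitely many rounds. It shows that a censoring region fixed at the start of a round cannot exploit the information gathered during that round. To the best of my knowledge, no sharp trade-off of this kind was previously available for censoring.

Section II defines the censoring schemes, and Section III gives the algorithm. Lower bounds and the main result are in Section IV. Section V evaluates the trade-off, and Section VI concludes. Proofs are in the Appendix.

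*Notation.* Boldface letters denote vectors and matrices, and $\|\cdot\|$ is the Euclidean or spectral norm. The standard Gaussian density and tail are $\phi$ and $Q$, and $z_+:=\max(z,0)$. The symbols $O_P$ and $o_P$ denote orders in probability. Positive constants $c,C$ do not depend on $p$ or $D$ and may change between lines.

## II. Problem Statement and Preliminaries

The data follow the model

$$y_n=\mathbf x_n^T\boldsymbol\theta+v_n,\qquad n=1,\dots,D. \tag{1}$$

The following assumptions hold throughout.

**(as1)** The variables $\mathbf x_n\sim\mathcal N(\mathbf 0,\mathbf I_p)$ and $v_n\sim\mathcal N(0,\sigma^2)$ are independent. The parameter set is the ball $\|\boldsymbol\theta\|\le r$, and $r,\sigma>0$ are fixed and known.

**(as2)** $p\to\infty$, $D/p\to\infty$, and $\ln D=o(p)$.

Write $L:=\ln(D/p)$, so that $L\to\infty$ and $L=o(p)$.

### A. Censoring with Limited Feedback

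A *test* of datum $n$ is a Borel set $\mathcal A_n\subset\mathbb R^{p+1}$. If $(\mathbf x_n,y_n)\in\mathcal A_n$, the datum is *retained* and the estimator receives $y_n$. Otherwise, the estimator learns only that $y_n$ was censored. It receives $\mathbf x_n$ at no cost in both cases. Tests and the final estimate $\hat{\boldsymbol\theta}$ are measurable functions of the estimator's information, which may include an independent random seed.

Three classes of schemes are considered.

- **Open loop ($k=0$).** All $D$ tests are fixed in advance, and all are applied.
- **$k$ rounds ($1\le k<\infty$).** Data are tested once, in order. The estimator chooses stopping times $0=n_0\le n_1\le\dots\le n_k\le D$. At time $n_{j-1}$ it announces tests for all later data, and these stay in force until time $n_j$. Testing stops at $n_k$. For $k=1$, the only feedback is a stop signal.
- **Unrestricted ($k=\infty$).** The estimator knows all regressors in advance. It performs any finite number of tests, in any order and possibly on the same datum repeatedly. Each test may depend on all earlier outcomes.

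NAC with its pilot is a two-round scheme. AC-LMS, AC-RLS, and their multi-pass versions are unrestricted schemes.

### B. Retention Budget

Let $N$ be the number of distinct retained data. For fixed $\varepsilon\in(0,r^2)$, let $d_k(\varepsilon)$ be the infimum of all $d$ for which some scheme in class $k$ satisfies

$$\mathbb E[N]\le d\quad\text{and}\quad \mathbb E\|\hat{\boldsymbol\theta}-\boldsymbol\theta\|^2\le\varepsilon\qquad\text{for all }\|\boldsymbol\theta\|\le r. \tag{2}$$

For $0<\varepsilon\le a$, define

$$T_k(\varepsilon;a):=\sigma^2\Big(\frac1\varepsilon-\frac1a\Big)+\begin{cases}k\big((a/\varepsilon)^{1/k}-1\big), & 1\le k<\infty,\\ \ln(a/\varepsilon), & k=\infty.\end{cases} \tag{3}$$

This function is convex and strictly decreasing in $\varepsilon$. For $\varepsilon<a$, it decreases strictly to $T_\infty$ as $k$ grows.

## III. Online Estimation in $k$ Rounds

Within a round, the predictor is frozen and only data with very large innovations are kept. The innovation variance is unknown, and a small relative error in it changes the retention rate by a large factor. The threshold is therefore lowered on a fixed schedule until a quota is filled. This resembles the scan in decreasing order of margin in [7].

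Set $\varepsilon_j:=r^2(\varepsilon/r^2)^{j/k}$ for $0\le j\le k$. For $j\ge1$, let

$$t_j:=(\varepsilon_{j-1}+\sigma^2)\Big(\frac1{\varepsilon_j}-\frac1{\varepsilon_{j-1}}\Big),\qquad \mu_j:=\frac{\varepsilon_j}{p(\varepsilon_{j-1}+\sigma^2)}. \tag{4}$$

Then $\sum_j t_j=T_k(\varepsilon;r^2)$.

> **Algorithm 1: Adaptive censoring in $k$ rounds**
>
> Set $\boldsymbol\theta_0=\mathbf 0$, $m=\lfloor D/k\rfloor$, and $\bar\tau=2\sqrt{(4r^2+\sigma^2)L}$. For $j=1,\dots,k$:
>
> 1. Retain the $i$-th datum of the round if its innovation $e_n=y_n-\mathbf x_n^T\boldsymbol\theta_{j-1}$ satisfies $|e_n|\ge\bar\tau(1-i/m)$.
> 2. End the round when $\lceil t_jp/(2L)\rceil$ data have been retained, or when $i=m$. Let $\mathcal R_j$ be the set of retained indices.
> 3. Let $\boldsymbol\theta_j$ be the projection of $\boldsymbol\theta_{j-1}+\mu_j\sum_{n\in\mathcal R_j}e_n\mathbf x_n$ onto the ball of radius $r$.
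>
> Output $\boldsymbol\theta_k$.

The algorithm takes $O(Dp)$ operations and $O(p)$ memory. Its estimator does not use the censored regressors.

**Proposition 1.** *Fix $k<\infty$ and $\varepsilon\in(0,r^2)$. Under (as1)–(as2), Algorithm 1 never retains more than $(T_k(\varepsilon;r^2)+o(1))\,p/(2L)$ data. Its MSE is at most $\varepsilon+o(1)$, uniformly over $\|\boldsymbol\theta\|\le r$.*

## IV. Limits of Data Reduction

The lower bounds use the prior $\pi_a:=\mathcal N(\mathbf 0,(a/p)\mathbf I_p)$ with fixed $a<r^2$. All but an exponentially small part of its mass lies in the parameter set.

### A. Finitely Many Rounds

Below the budget of Algorithm 1, the target error is missed with probability tending to one.

**Proposition 2.** *Fix $1\le k<\infty$, $0<\varepsilon<a<r^2$, and $0<t<T_k(\varepsilon;a)$. Under (as1)–(as2) with $\boldsymbol\theta\sim\pi_a$, any $k$-round scheme that never retains more than $(t+o(1))\,p/(2L)$ data satisfies*

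$$\Pr\{\|\hat{\boldsymbol\theta}-\boldsymbol\theta\|^2\le\varepsilon\}\to0.$$

The proof follows the posterior score, which is the gradient of the log-posterior at the true parameter. Its squared norm grows with the noise energy of the retained data. A test, however, cannot select large noise alone. The retained regressors must also have large components along the score at the start of the round. Both deviations are charged to a total of about $2L$ per retained datum, and they produce the two terms of (3).

### B. Unrestricted Feedback

**Proposition 3.** *Fix $0<\varepsilon<a<r^2$ and $t>0$. Under (as1)–(as2) with $\boldsymbol\theta\sim\pi_a$, suppose an unrestricted scheme has $\mathbb E[N]\le(t+o(1))\,p/(2L)$ and MSE at most $\varepsilon+o(1)$. Then $t\ge T_\infty(\varepsilon;a)$.*

The proof separates information about the parameter from information about the noise, as in the CEO converse of [8]. It relates the latter to Fisher information, as in [9], [10].

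### C. The Minimal Budget

Combining these bounds gives the main result.

**Proposition 4.** *Under (as1)–(as2), for every fixed $\varepsilon\in(0,r^2)$ and $k\in\{1,2,\dots,\infty\}$,*

$$d_k(\varepsilon)=(1+o(1))\,\frac{p\,T_k(\varepsilon;r^2)}{2\ln(D/p)}. \tag{5}$$

*The same formula holds if the budget in (2) must be met on every realization.*

Even the stop signal of a one-round scheme is essential.

**Proposition 5.** *Under (as1)–(as2), $d_0(\varepsilon)=\Theta(p)$ for every fixed $\varepsilon\in(0,r^2)$.*

The reason is that an open-loop rule must meet its budget for every value of $\|\boldsymbol\theta\|$. A rule that collects many extreme responses at one norm collects far too many at a slightly larger norm.

**Remark 1.** For white regressors, the AC-RLS guarantee in [1, Prop. 3] reads $\sigma^2p/d$, where $d=2Q(\tau)D$ is the nominal budget at threshold $\tau$. It is stated for fixed $p$ and long streams, and corresponds to $d=\sigma^2p/\varepsilon$. Under (as1)–(as2), formula (5) lowers this budget by a factor of order $\ln(D/p)$, and no censoring scheme does better. In contrast, $d$ random projections, or $d$ rows chosen without seeing the responses, leave at least $p-d$ directions unobserved. Their worst-case MSE is at least $r^2(1-d/p)$.

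**Remark 2.** The quantity $T_\infty(\varepsilon;r^2)/2$ is the rate-distortion function, in nats, of the Gaussian CEO problem with unboundedly many agents [8]. In this sense, each retained datum is worth $\ln(D/p)$ nats. To leading order, this is the information carried by its position in the stream.

## V. Numerical Illustration

The table evaluates (3) for $r^2=1$ and $\sigma^2=\varepsilon=0.01$.

| Rounds $k$ | 1 | 2 | 3 | 5 | 10 | $\infty$ |
|---|---|---|---|---|---|---|
| $T_k(\varepsilon;r^2)$ | 99.99 | 18.99 | 11.91 | 8.55 | 6.84 | 5.60 |

Here, refreshing the predictor once cuts the budget by a factor of more than five. In general, $k=\lceil\ln(r^2/\varepsilon)\rceil$ rounds come within a factor $e-1$ of unrestricted feedback. These values are limiting constants and not simulation results. Since $L$ grows slowly, finite problems may approach them slowly.

## VI. Concluding Remarks

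For high-dimensional regression with white Gaussian regressors and Gaussian noise, the retention budget was determined to leading order for every fixed number of feedback rounds. A stop signal reduces it from $\Theta(p)$ to $\Theta(p/\ln(D/p))$. Further rounds lower the constant toward the CEO limit, which repeated passes cannot improve.

The finite-$k$ lower bound concerns one-pass schemes with $\sigma>0$. Rounds that revisit data, unknown regressor covariances, and exponentially long streams are not covered.

## Appendix

Divide $y_n,\boldsymbol\theta,r$ by $\sigma$, and $\varepsilon,a$ by $\sigma^2$. This leaves (3) unchanged, so take $\sigma=1$. In the lower bounds, $\hat{\boldsymbol\theta}$ is projected onto the ball of radius $r$.

Under $\pi_a$, the event $\|\boldsymbol\theta\|>r$ has probability at most $e^{-cp}$ for large $p$. So does $|\|\mathbf x_n\|^2/p-1|>\delta$ for fixed $\delta>0$. By (as2), $e^{-cp}$ times any polynomial in $D$ tends to zero. In particular, the projection increases the MSE by at most $o(1)$, and a scheme satisfying (2) has, under $\pi_a$,

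$$\mathbb E[N]\le d+o(1),\qquad \mathbb E\|\hat{\boldsymbol\theta}-\boldsymbol\theta\|^2\le\varepsilon+o(1). \tag{6}$$

### A. Auxiliary Results

Let $\Lambda:=2(L+\ln L)$, so that $De^{-\Lambda/2}=p/L$.

**Lemma 1.** *Let $\chi_1,\dots,\chi_D\ge0$ be arbitrarily dependent, with $\Pr\{\chi_n>z\}\le e^{-z/2}$ for $z\ge0$. There are variables $Z_1,Z_2\ge0$, with $\mathbb EZ_1\le2p/L$ and $\mathbb EZ_2=O(p)$, such that every index set $\mathcal S$ satisfies*

$$\sum_{n\in\mathcal S}\chi_n\le\Lambda|\mathcal S|+Z_1,\qquad \sum_{n\in\mathcal S}\chi_n^2\le\Lambda^2|\mathcal S|+Z_2.$$

*Proof.* Take $Z_1=\sum_n(\chi_n-\Lambda)_+$ and $Z_2=\sum_n(\chi_n^2-\Lambda^2)_+$. Integrating the tails bounds their means by $2p/L$ and $(4\Lambda+8)p/L$. ∎

The tail condition holds for chi-square variables with one or two degrees of freedom.

**The posterior.** Consider any scheme, with $\boldsymbol\theta\sim\pi_a$, and condition on the seed and all regressors. Given a pair $(\mathcal S,\mathbf y_{\mathcal S})$, simulate the scheme by answering tests of $n\in\mathcal S$ from $y_n$ and all other tests by "censored." For $n\notin\mathcal S$, let $\mathcal C_n$ be the set of responses that every simulated test of $n$ would censor.

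The actual run retains exactly $(\mathcal S,\mathbf y_{\mathcal S})$ if and only if the simulation does so and $y_n\in\mathcal C_n$ for all $n\notin\mathcal S$. Hence this pair determines the whole run. On attainable pairs, the joint density of $(\boldsymbol\theta,\mathcal S,\mathbf y_{\mathcal S})$ is

$$\pi_a(\boldsymbol\theta)\prod_{n\in\mathcal S}\phi(y_n-\mathbf x_n^T\boldsymbol\theta)\prod_{n\notin\mathcal S}P_n,\qquad P_n:=\int_{\mathcal C_n}\phi(y-\mathbf x_n^T\boldsymbol\theta)\,dy. \tag{7}$$

Given $\boldsymbol\theta$ and the run, the $v_n$ are therefore independent. Let $\psi_n$ and $\gamma_n$ be their conditional means and variances. For retained data, $\psi_n=v_n$ and $\gamma_n=0$. The gradient and negative Hessian of the log-posterior are

$$\mathbf s=-\frac pa\boldsymbol\theta+\sum_n\psi_n\mathbf x_n,\qquad \mathbf H=\frac pa\mathbf I+\sum_n(1-\gamma_n)\mathbf x_n\mathbf x_n^T. \tag{8}$$

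For censored data, Jensen's inequality gives $e^{z\psi_n}\le e^{z^2/2}/P_n$ for all $z$. Taking $z=\psi_n$ yields

$$\psi_n^2\le-2\ln P_n. \tag{9}$$

Applying Jensen's inequality to $e^{v_n^2/4}$ likewise gives $\gamma_n\le4\ln(\sqrt2/P_n)$. For almost every run, each $\mathcal C_n$ has positive measure, so $-\ln P_n$ grows at most quadratically in $\boldsymbol\theta$. Thus $\mathbf s$ and $\mathbf H$ grow polynomially, while the posterior has Gaussian decay. This justifies the integrations by parts below.

The next lemma is a form of the van Trees inequality [13]. Put $\Psi:=\mathbb E\sum_n\psi_n^2$.

**Lemma 2.** *For fixed $\delta>0$, $\mathbb E\|\mathbf s\|^2\le p^2/a+(1+\delta)p\Psi+o(1)$. If the MSE is at most $\varepsilon+o(1)$, where $\varepsilon<a$, then $\Psi\ge p(1/\varepsilon-1/a)-o(p)$.*

*Proof.* The vector $\sum_n\psi_n\mathbf x_n$ is the conditional mean of $\sum_nv_n\mathbf x_n$, so it is uncorrelated with $\boldsymbol\theta$. Conditional independence gives

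$$\mathbb E\Big\|\sum_n\psi_n\mathbf x_n\Big\|^2=\mathbb E\sum_n\|\mathbf x_n\|^2(1-\gamma_n)=\mathbb E\sum_n\|\mathbf x_n\|^2\psi_n^2.$$

Terms with $\|\mathbf x_n\|^2>(1+\delta)p$ contribute $o(1)$, which proves the first claim. Integration by parts gives $\mathbb E[(\hat{\boldsymbol\theta}-\boldsymbol\theta)^T\mathbf s]=p$. The second claim follows by Cauchy–Schwarz, on letting $\delta\downarrow0$. ∎

For a one-pass scheme, let $b_n$ indicate that datum $n$ is retained, and put $w_n:=(1-\gamma_n)_+\in[0,1]$. Let $\mathcal G_n$ be generated by $\boldsymbol\theta$, the seed, and the regressors and outcomes up to time $n$. Then $\psi_n=\mathbb E[v_n\mid\mathcal G_n]$.

**Lemma 3.** *For a one-pass scheme, write $\mathbb E_n:=\mathbb E[\,\cdot\mid\mathcal G_{n-1},\mathbf x_n]$. Then*

$$\mathbb E_n[(1-b_n)\psi_n^2]\le2\,\mathbb E_n[b_n],\qquad \max\{\mathbb E_n[\psi_n^2],\mathbb E_n[w_n]\}\le\mathbb E_n[b_n(v_n^2+2)].$$

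*Proof.* Let $\lambda=\mathbb E_n[b_n]$. If $\lambda>1/2$, the first left-hand side is at most $1\le2\lambda$. Otherwise it equals $(\mathbb E_n[b_nv_n])^2/(1-\lambda)$, which is at most $2\lambda$ by Cauchy–Schwarz. The bound on $\mathbb E_n[\psi_n^2]$ follows. Finally,

$$\mathbb E_n[(1-b_n)(1-\gamma_n)]=\mathbb E_n[b_nv_n^2]-\lambda+\mathbb E_n[(1-b_n)\psi_n^2]\le\mathbb E_n[b_nv_n^2]+\lambda.$$

Conditionally, $\gamma_n$ is constant on $\{b_n=0\}$, so the same bound holds for $\mathbb E_n[(1-b_n)w_n]$. The retained case adds $\lambda$. ∎

**Lemma 4.** *There is an event $\Omega$, determined by the regressors and of probability tending to one, on which $\max_n|\|\mathbf x_n\|^2/p-1|=o(1)$ and*

$$\Big\|\sum_n\omega_n\mathbf x_n\mathbf x_n^T\Big\|\le16L\sum_n\omega_n+40p\qquad\text{for all }\boldsymbol\omega\in[0,1]^D. \tag{10}$$

*Moreover, $Y:=\sum_n(v_n^2-8L)_+$ satisfies $\Pr\{Y>20p+z\}\le e^{-3p-z/4}$ for $z\ge0$.*

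*Proof.* Independence gives $\mathbb Ee^{Y/4}\le(1+\sqrt2e^{-2L})^D\le e^{2p}$, and the tail bound follows. The same bound holds with $v_n$ replaced by $\mathbf u^T\mathbf x_n$, for a fixed unit vector $\mathbf u$.

Take a $1/4$-net of the sphere with at most $9^p$ points. With probability at least $1-9^pe^{-3p}$, all its points satisfy $\sum_n\omega_n(\mathbf u^T\mathbf x_n)^2\le8L\sum_n\omega_n+20p$ for all $\boldsymbol\omega$. The spectral norm is at most twice the maximum over the net [14, Sec. 4.4]. The claim about row norms follows from a union bound. ∎

### B. Proof of Proposition 1

The quotas in Step 2 give the budget, because $p/L\to\infty$.

Condition on the past at the start of round $j$. Put $\boldsymbol\Delta=\boldsymbol\theta-\boldsymbol\theta_{j-1}$, $\eta=\|\boldsymbol\Delta\|^2\le4r^2$, and $\varsigma^2=\eta+1$. The next $m$ innovations, computed with $\boldsymbol\theta_{j-1}$, are i.i.d. $\mathcal N(0,\varsigma^2)$. Define $W:=\sum_{n\in\mathcal R_j}e_n^2/\varsigma^2$. Lemma 1 gives $W\le(t_j+o_P(1))p$.

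For the reverse inequality, fix $\delta\in(0,1/2)$. At least $c_\delta D$ scheduled thresholds lie between $(1-2\delta)\varsigma\sqrt{2L}$ and $(1-\delta)\varsigma\sqrt{2L}$. For large $L$, each is exceeded independently with probability at least

$$2Q\big((1-\delta)\sqrt{2L}\big)\ge e^{-(1-\delta)L}.$$

The expected number of exceedances is at least $c_\delta pe^{\delta L}$, which is of larger order than the quota. By Chebyshev's inequality, with probability tending to one the quota is filled before the threshold falls below this range. Then $W\ge(1-2\delta)^2t_jp$. Thus $W/p\to t_j$ in probability, uniformly in $\boldsymbol\Delta$.

Now write $\mathbf x_n=e_n\boldsymbol\Delta/\varsigma^2+\boldsymbol\zeta_n$. The $\boldsymbol\zeta_n$ are independent centered Gaussians with covariance at most $\mathbf I$, and are independent of the innovations. Since selection depends only on the innovations, the conditional mean of the squared error before projection is at most

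$$\eta(1-\mu_jW)^2+\mu_j^2p(\eta+1)W.$$

Projection does not increase the squared error, and keeps it at most $4r^2$. Using $\mu_jpt_j=1-\varepsilon_j/\varepsilon_{j-1}$ gives

$$\mathbb E\big[\|\boldsymbol\theta_j-\boldsymbol\theta\|^2\mid\text{past}\big]\le\eta\frac{\varepsilon_j^2}{\varepsilon_{j-1}^2}+\varepsilon_j\Big(1-\frac{\varepsilon_j}{\varepsilon_{j-1}}\Big)\frac{\eta+1}{\varepsilon_{j-1}+1}+o(1).$$

The right-hand side is affine and increasing in $\eta$, and equals $\varepsilon_j+o(1)$ at $\eta=\varepsilon_{j-1}$. Induction from $\|\boldsymbol\theta\|^2\le\varepsilon_0$ completes the proof. ∎

### C. Proof of Proposition 2

Let $d=(t+o(1))p/(2L)$ be the bound on $N$, and set $\mathcal A_n=\emptyset$ for $n>n_k$. The process

$$\mathbf s_n:=-\frac pa\boldsymbol\theta+\sum_{i\le n}\psi_i\mathbf x_i$$

is a $\mathcal G_n$-martingale. By (8), applied to the scheme stopped at $n_j$, the vector $\mathbf s_{n_j}$ is the posterior score after round $j$. With $\mathcal R_j$ the set retained in that round, define

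$$J_j:=\frac{\|\mathbf s_{n_j}\|^2}{p^2},\qquad V_j:=\frac1p\sum_{n\in\mathcal R_j}v_n^2,\qquad \mathbf g_j:=\sum_{n\in\mathcal R_j}v_n\mathbf x_n.$$

*Step 1: Moment bounds.* Lemmas 1 and 3 give

$$\mathbb EV_j=O(1),\qquad \Psi=O(p),\qquad \mathbb E\sum_nw_n=O(p),\qquad \mathbb E\sum_n(1-b_n)\psi_n^2\le2d. \tag{11}$$

Lemma 2 and Doob's inequality then give $\max_n\|\mathbf s_n\|=O_P(p)$. On $\Omega$, every subset $\mathcal R$ of the retained indices satisfies

$$\Big\|\sum_{n\in\mathcal R}\mathbf x_n\mathbf x_n^T\Big\|\le Cp,\qquad \Big\|\sum_{n\in\mathcal R}v_n\mathbf x_n\Big\|^2\le Cp(8Ld+Y). \tag{12}$$

If $\mathbf u_n$ is a $\mathcal G_{n-1}$-measurable unit vector, then $\chi_n=v_n^2+(\mathbf u_n^T\mathbf x_n)^2$ is chi-square with two degrees of freedom. Lemmas 3 and 1 yield

$$\mathbb E\sum_n\psi_n^2(\mathbf u_n^T\mathbf x_n)^2\le\mathbb E\sum_nb_n(\chi_n^2+2\chi_n)\le CpL. \tag{13}$$

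Later data are fresh and $N\le d$ always holds. Hence (13) also holds conditionally on $\mathcal G_{n_{j-1}}$, for the sum over $n>n_{j-1}$.

Put $\mathbf h_n:=\mathbb E[b_nv_n\mathbf x_n\mid\mathcal G_{n-1}]$. For predictable vectors $\mathbf a_n$ with $\max_n\|\mathbf a_n\|=O_P(p)$,

$$\sum_n\psi_n\mathbf x_n^T\mathbf a_n=o_P(p^2),\qquad \sum_n(b_nv_n\mathbf x_n-\mathbf h_n)^T\mathbf a_n=o_P(p^2). \tag{14}$$

To see this, replace $\mathbf a_n$ by zero whenever $\|\mathbf a_n\|>Kp$. Since $b_nv_n^2\le\psi_n^2$, both martingales then have variance at most $CK^2p^3L=o(p^4)$, by (13). Finally let $K\to\infty$. The indicator of a round is predictable, so (14) also applies to sums over one round.

*Step 2: Growth of the score.* Expanding the square gives

$$p^2(J_j-J_{j-1})=\sum_{n_{j-1}<n\le n_j}\big(\psi_n^2\|\mathbf x_n\|^2+2\psi_n\mathbf x_n^T\mathbf s_{n-1}\big).$$

By (11), (14), and Lemma 4,

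$$J_j-J_{j-1}=V_j+o_P(1),\qquad J_0=1/a+o_P(1). \tag{15}$$

*Step 3: Two identities that hold in probability.* Condition on all regressors, the seed, and the run up to $n_j$. Let $\mathbf f$ be an affine function of $\boldsymbol\theta$ with symmetric Jacobian $\mathbf M$. Two integrations by parts under the posterior give

$$\mathbb E[(\mathbf f^T\mathbf s+\operatorname{tr}\mathbf M)^2]=-\mathbb E[\mathbf f^T(\mathbf M\mathbf s-\mathbf H\mathbf f)]=\mathbb E[\mathbf f^T\mathbf H\mathbf f]+\operatorname{tr}\mathbf M^2, \tag{16}$$

where $\mathbf s=\mathbf s_{n_j}$. This is a second-order Stein identity; see [15] for the Gaussian case. Apply it with two choices:

- $\mathbf f=\mathbf g_j/p=p^{-1}\sum_{n\in\mathcal R_j}(y_n-\mathbf x_n^T\boldsymbol\theta)\mathbf x_n$, for which $|\operatorname{tr}\mathbf M|\le2d$ on $\Omega$;
- $\mathbf f=\boldsymbol\theta-\hat{\boldsymbol\theta}$ with $j=k$, for which $\operatorname{tr}\mathbf M=p$.

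In both cases, on $\Omega$, we have $\operatorname{tr}\mathbf M^2\le Cp$ and $\|\mathbf f\|^2\le C+Z$, where $Z\ge0$ and $\mathbb EZ\le Ce^{-cp}$. For the first choice this follows from (12) and the tail of $Y$. For the second it follows from the tail of $\|\boldsymbol\theta\|$.

By (8) and (10), $\mathbf H\preceq C(p+L\sum_nw_n)\mathbf I$ on $\Omega$. Using (11) and $\sum_nw_n\le D$,

$$\mathbb E[\mathbb 1_\Omega\,\mathbf f^T\mathbf H\mathbf f]\le CpL+CLDe^{-cp}=o(p^2).$$

Averaging (16) over $\Omega$ and applying Markov's inequality proves

$$\mathbf g_j^T\mathbf s_{n_j}=o_P(p^2),\qquad (\boldsymbol\theta-\hat{\boldsymbol\theta})^T\mathbf s_{n_k}=-p+o_P(p). \tag{17}$$

*Step 4: The effect of fixing the tests.* This is the only step that uses the absence of feedback within a round. All sums here run over round $j$ unless indicated otherwise. Let $\mathbf m_n=\mathbf s_n-\mathbf s_{n_{j-1}}$, and let $\tilde{\mathbf g}_n$ be the partial sum of $\mathbf g_j$ up to time $n$. Then

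$$\mathbf g_j^T\mathbf m_{n_j}=\sum_nb_nv_n^2\|\mathbf x_n\|^2+\sum_n\psi_n\mathbf x_n^T\tilde{\mathbf g}_{n-1}+\sum_nb_nv_n\mathbf x_n^T\mathbf m_{n-1}.$$

Both $\mathbf m_n$ and $\tilde{\mathbf g}_n$ are uniformly $O_P(p)$, by Step 1. Thus (14) gives

$$\mathbf g_j^T\mathbf m_{n_j}=p^2V_j+\sum_n\mathbf h_n^T\mathbf m_{n-1}+o_P(p^2). \tag{18}$$

For every $n>n_{j-1}$, define

$$\bar{\mathbf h}_n:=\mathbb E_{\mathbf x,v}\big[v\mathbf x\,\mathbb 1\{(\mathbf x,\mathbf x^T\boldsymbol\theta+v)\in\mathcal A_n\}\big],$$

using the test announced at time $n_{j-1}$. These vectors are all $\mathcal G_{n_{j-1}}$-measurable, and $\mathbf h_n=\bar{\mathbf h}_n$ while the round lasts. For each fixed $n$, the process $i\mapsto\bar{\mathbf h}_n^T\mathbf m_{i\wedge n_j}$, $i\ge n_{j-1}$, is therefore a martingale. The conditional form of (13) gives

$$\mathbb E\big[|\bar{\mathbf h}_n^T\mathbf m_{(n-1)\wedge n_j}|\,\big|\,\mathcal G_{n_{j-1}}\big]\le C\|\bar{\mathbf h}_n\|\sqrt{pL}.$$

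Let $\nu\le D$ be the last index with $\sum_{n_{j-1}<n\le\nu}\|\bar{\mathbf h}_n\|\le Kp$. This index is also $\mathcal G_{n_{j-1}}$-measurable. The terms with $n\le\nu$ in the sum in (18) thus have expected absolute sum at most $CKp\sqrt{pL}=o(p^2)$.

It remains to bound $\Pr\{n_j>\nu\}$. Take $\mathbf u_n$ to be a unit vector along $\mathbf h_n$. Lemma 1 gives

$$\mathbb E\sum_n\|\mathbf h_n\|=\mathbb E\sum_nb_nv_n\mathbf u_n^T\mathbf x_n\le\mathbb E\sum_nb_n\chi_n\le Cp.$$

Hence $\Pr\{n_j>\nu\}\le C/K$. Letting $K\to\infty$ shows that the sum in (18) is $o_P(p^2)$. Subtracting (18) from the first identity in (17) yields

$$\mathbf g_j^T\mathbf s_{n_{j-1}}=-p^2V_j+o_P(p^2). \tag{19}$$

*Step 5: Accounting for the budget.* For $n$ in round $j$, let $\xi_n$ be the component of $\mathbf x_n$ along the unit vector in the direction of $\mathbf s_{n_{j-1}}$. Use a fixed direction if this score is zero, or if $n>n_k$. Put $\Xi_j:=p^{-1}\sum_{n\in\mathcal R_j}\xi_n^2$. By (19) and Cauchy–Schwarz,

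$$V_j\le\sqrt{V_jJ_{j-1}\Xi_j}+o_P(1)\le\tfrac12(V_j+J_{j-1}\Xi_j)+o_P(1).$$

By (15), $J_{j-1}\ge1/a-o_P(1)$, and so $\Xi_j\ge V_j/J_{j-1}-o_P(1)$.

Lemma 1, applied to $v_n^2+\xi_n^2$, gives $\sum_j(V_j+\Xi_j)\le t+o_P(1)$. Using (15) and then the arithmetic–geometric mean inequality,

$$t+o_P(1)\ge J_k-J_0+\sum_{j=1}^k\Big(\frac{J_j}{J_{j-1}}-1\Big)\ge J_k-J_0+k\Big(\Big(\frac{J_k}{J_0}\Big)^{1/k}-1\Big). \tag{20}$$

The second identity in (17) gives $J_k\|\hat{\boldsymbol\theta}-\boldsymbol\theta\|^2\ge1-o_P(1)$. On the event $\|\hat{\boldsymbol\theta}-\boldsymbol\theta\|^2\le\varepsilon$, inequality (20) therefore forces $T_k(\varepsilon;a)\le t+o_P(1)$. Since $t<T_k(\varepsilon;a)$, this event has vanishing probability. ∎

### D. Proof of Proposition 3

By (9) and Lemma 2,

$$U:=\mathbb E\Big[\sum_{n\in\mathcal S}v_n^2-2\sum_{n\notin\mathcal S}\ln P_n\Big]\ge\Psi\ge p\Big(\frac1\varepsilon-\frac1a\Big)-o(p). \tag{21}$$

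Given the seed and the regressors, compare (7) with the following reference law:

1. Include each index in $\mathcal S$ independently with probability $q=p/(DL)$.
2. Draw $\mathbf y_{\mathcal S}\sim\mathcal N(\mathbf 0,L\mathbf I)$.
3. Draw $\boldsymbol\theta\sim\mathcal N(\hat{\boldsymbol\theta}(\mathcal S,\mathbf y_{\mathcal S}),(\varepsilon/p)\mathbf I)$, with $\hat{\boldsymbol\theta}=\mathbf 0$ on unattainable pairs.

The relative entropy of (7) with respect to this law is nonnegative. Since $-2\ln q=\Lambda$ and $-\ln(1-q)\le2q$, writing it out gives

$$U+p\ln\frac a\varepsilon\le(\Lambda+\ln L)\,\mathbb E[N]+\frac{4p}{L}+\frac{\mathbb E\|\mathbf y_{\mathcal S}\|^2}{L}+p\Big(\frac{\mathbb E\|\hat{\boldsymbol\theta}-\boldsymbol\theta\|^2}{\varepsilon}-1\Big).$$

Lemma 1 applies to $y_n^2\,\mathbb 1\{\|\boldsymbol\theta\|\le r\}/(r^2+1)$, and the event $\|\boldsymbol\theta\|>r$ contributes $o(1)$. Hence $\mathbb E\|\mathbf y_{\mathcal S}\|^2=O(p)$, and the right-hand side is at most $(t+o(1))p$. Combining this with (21) proves the claim. ∎

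### E. Proof of Proposition 4

For finite $k$, apply Proposition 1 with a slightly smaller target and use the continuity of $T_k$. This gives the upper bound, with the budget met on every realization. The case $k=\infty$ follows from $T_k\downarrow T_\infty$.

For the lower bound, suppose that (2) holds along a subsequence with $d=tp/(2L)$, for a fixed $t>0$. Fix $a\in(\varepsilon,r^2)$, so that (6) holds. If $k=\infty$, Proposition 3 gives $t\ge T_\infty(\varepsilon;a)$.

If $k<\infty$, let $F:[0,\infty)\to(0,a]$ be the inverse of $T_k(\cdot\,;a)$. It is continuous and convex, and decreases to zero. Put $\hat t:=2LN/p$. For fixed $t'>0$, halt the scheme as soon as it has retained more than $t'p/(2L)$ data. The halted scheme has $k$ rounds and agrees with the original on $\{\hat t\le t'\}$. Proposition 2 gives, for every $\delta>0$,

$$\Pr\{\hat t\le t',\ \|\hat{\boldsymbol\theta}-\boldsymbol\theta\|^2<F(t')-\delta\}\to0.$$

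Applying this on finite grids of values $t'$ shows that $(F(\hat t)-\|\hat{\boldsymbol\theta}-\boldsymbol\theta\|^2)_+\to0$ in probability. This variable is bounded, so it also tends to zero in mean. By Jensen's inequality and (6),

$$\varepsilon+o(1)\ge\mathbb EF(\hat t)\ge F(\mathbb E\hat t)\ge F(t)-o(1).$$

Thus $t\ge T_k(\varepsilon;a)$. In both cases, letting $a\uparrow r^2$ completes the proof. ∎

### F. Proof of Proposition 5

Least squares on the first $d=p+2+\lceil p/\varepsilon\rceil$ data has MSE $p/(d-p-1)\le\varepsilon$. Hence $d_0(\varepsilon)=O(p)$.

Conversely, let an open-loop scheme satisfy (2), and fix $\varepsilon<a<a'<r^2$. Given $\mathbf x_n$, let $f$ and $f'$ be the densities of $y_n$ under $\pi_a$ and $\pi_{a'}$. They are centered Gaussians with variances $1+a\|\mathbf x_n\|^2/p$ and $1+a'\|\mathbf x_n\|^2/p$. Uniformly for $\|\mathbf x_n\|^2/p\in[1/2,2]$,

$$(y^2+3)f(y)\le Cf'(y)\qquad\text{for all }y.$$

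Under $\pi_a$, one also has $\mathbb E[v_n^2\mid\mathbf x_n,y_n]\le y_n^2+1$. The tests are the same under both priors. Integrating over them, and using Lemma 3 and (6), gives

$$\Psi\le\mathbb E_{\pi_a}\sum_nb_n(v_n^2+2)\le C\,\mathbb E_{\pi_{a'}}[N]+o(1)\le Cd+o(1).$$

Lemma 2 gives $\Psi\ge p(1/\varepsilon-1/a)-o(p)$, and therefore $d\ge cp$. ∎

## References

[1] D. Berberidis, V. Kekatos, and G. B. Giannakis, "Online censoring for large-scale regressions with application to streaming big data," *IEEE Trans. Signal Process.*, 2016. Proposition numbers refer to arXiv:1507.07536.

[2] E. J. Msechu and G. B. Giannakis, "Sensor-centric data reduction for estimation with WSNs via censoring and quantization," *IEEE Trans. Signal Process.*, 2012.

[3] H. Wang and J. K. Kim, "Maximum sampled conditional likelihood for informative subsampling," arXiv:2011.05988.

[4] G. Kolossov, A. Montanari, and P. Tandon, "Towards a statistical theory of data selection under weak supervision," arXiv:2309.14563.

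[5] H. Cui, F. Mignacco, and F. Mori, "Towards optimal selection schedules for online active learning," arXiv:2610.23477.

[6] J. Haddock and A. Ma, "Greed works: An improved analysis of sampling Kaczmarz–Motzkin," arXiv:1912.03544.

[7] I. Diakonikolas, V. Kontonis, C. Tzamos, and N. Zarifis, "Self-directed linear classification," *Proc. COLT*, 2023; arXiv:2308.03142.

[8] Y. Oohama, "The rate-distortion function for the quadratic Gaussian CEO problem," *IEEE Trans. Inf. Theory*, 1998.

[9] L. P. Barnes, Y. Han, and A. Özgür, "Lower bounds for learning distributions under communication constraints via Fisher information," *J. Mach. Learn. Res.*, 2020.

[10] L. P. Barnes and A. Özgür, "Fisher information and mutual information constraints," arXiv:2102.05802.

[11] A. Kipnis and J. C. Duchi, "Mean estimation from one-bit measurements," *IEEE Trans. Inf. Theory*, 2022.

[12] J. Acharya, C. L. Canonne, Z. Sun, and H. Tyagi, "The role of interactivity in structured estimation," arXiv:2203.06870.

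[13] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli*, 1995.

[14] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.

[15] P. C. Bellec and C.-H. Zhang, "Second-order Stein: SURE for SURE and other applications in high-dimensional inference," *Ann. Statist.*, 2021.
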